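# Exact Collision Risk in Fixed-Time ACAS X Games Against Oblivious Intruders of Any Maneuverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based safety proofs for airborne collision avoidance cover every maneuver of the intruder aircraft, but they assume that the ownship can out-accelerate it. This excludes two aircraft of the same type. Probabilistic analyses need no such advantage, but their conclusions hold only for an assumed distribution of intruder behavior.

This article determines the best guarantee that needs neither assumption. We use the vertical ACAS X dynamics with bounded accelerations, exact sensing, no climb rate limits, any fixed response delay, and a known time $T$ at which separation is measured. The intruder is *oblivious*: it flies an arbitrary trajectory, chosen with knowledge of the avoidance logic but not of its random draws. We prove that the minimax collision probability is $0$ outside an explicit region and exactly $1/N$ inside it, where $N$ comes from a scalar recurrence. For equal aircraft without delay, this probability is $\Theta(2^{-AT^2/h_p})$, where $A$ is the acceleration bound and $h_p$ the required separation. Against a stronger intruder it decays as an explicit power of $T$. If the intruder starts on a collision course and is hostile, with a positive reaction time, the risk tends to zero if and only if it is no more maneuverable than the ownship. Finally, the exact value extends to infinite-time safety under arbitrary horizontal maneuvers with bounded rate of closure, provided there is no delay, the intruder is no stronger, and the initial altitudes differ by at most $h_p$.

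## 1 Introduction

An onboard collision avoidance system is the last protection against a mid-air collision, and it cannot count on help from the other aircraft. That aircraft may be unequipped. Its crew may also follow a conflicting instruction, as happened over Überlingen in 2002 [3]. A safety guarantee should therefore assume as little as possible about what the intruder does.

The first formal proofs for ACAS X treated an intruder in straight flight [2]. Cleaveland, Mitsch and Platzer [1] let it maneuver by turning the encounter into a hybrid game. Their winning strategy against vertical maneuvers requires the ownship's acceleration bound $A=a_{\max}$ to exceed the intruder's bound $c$. For safety with certainty, such a restriction is unavoidable, since an intruder with $c\ge A$ can stay on a collision course by copying the ownship. Yet the restriction can hold for at most one aircraft in any encounter, and it holds for neither when they are of the same type.

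As [1] points out, a real intruder is not trying to collide. It merely makes its own decisions. A deterministic logic cannot benefit from this, because the copying trajectory can be flown by accident. A randomized logic can. This article determines exactly how much it benefits, for every ratio of $c$ to $A$.

### 1.1 Airborne Collision Avoidance System ACAS X

ACAS X issues vertical advisories to prevent a *near mid-air collision* (NMAC), in which the separation is at most $r_p=500$ ft horizontally and $h_p=100$ ft vertically. Its vertical logic condenses the horizontal geometry into the time remaining until horizontal separation is lost. The logic is optimized against an intruder with random accelerations [3, 4] and evaluated on statistical encounter models [5].

Risk estimates obtained in this way depend on the encounter model. We ask for the smallest NMAC probability that one logic can guarantee against *every* intruder trajectory fixed in advance. Such a bound also holds for every encounter model that samples the intruder's trajectory in advance, within its acceleration limit.

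### 1.2 From Safe Regions to Exact Risk

Our main model measures vertical separation at a known time $T$. It has exact sensing, no climb rate limits, and an ownship response delay $d\ge0$. Theorem 1 solves this game for all parameters and all initial states. The minimax NMAC probability, which we call the *risk*, is zero in an explicit safe region. Everywhere else it has one and the same value $1/N$. For $d=0$, $N$ is the least integer with

$$
h_p\sum_{k=1}^{N}\Big(\frac{c}{A+c}\Big)^{\lceil\log_2k\rceil}\ \ge\ \frac{AT^2}{2}.
$$

The proof gives the ownship $N$ feedback strategies, no two of which collide with the same intruder trajectory. It gives the intruder $N$ trajectories, at least one of which collides with any given deterministic strategy.

We also consider a *hostile* intruder, which watches the ownship and reacts after a positive reaction time. Table 1 summarizes the results. Both randomization and feedback matter. Take equal aircraft on a collision course, with $A=8$ ft/s², $T=25$ s and $d=0$. Every deterministic strategy has worst-case NMAC probability $1$. Every randomized strategy that ignores the intruder has at least $1/25$, because 25 intruder altitudes cover all that the ownship can reach. The optimum is $2^{-48}$.

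**Table 1.** Risk in the fixed-time game, from a collision course, as $T\to\infty$. Here $\gamma=1/\log_2\frac{2c}{A+c}$.

| Intruder | $c<A$ | $c=A,\ d=0$ | $c=A,\ d>0$ | $c>A$ |
|---|---|---|---|---|
| Oblivious | $0$ | $\Theta(2^{-AT^2/h_p})$ | $2^{-2T/d+O(\log T)}$ | $\Theta(T^{-2\gamma})$ |
| Hostile, positive reaction time | $0$ | $2^{-AT^2/h_p+O(T)}$ | $2^{-\Theta(T)}$ | $\Theta(1)$ |

Section 2 sets up the games. Section 3 proves the exact value, and Section 4 evaluates it. Section 5 treats hostile intruders. Section 6 passes to the full NMAC condition with horizontal maneuvers, under the additional assumptions stated there. Sections 7 to 9 discuss the results, related work and open questions.

## 2 Overview of the Modeling Approach

### 2.1 Dynamics

Fix $h_p,A,c,T>0$ and $d\ge0$. The altitudes $x$ of the ownship and $y$ of the intruder obey $x''=a_o$ and $y''=a_i$, with measurable accelerations $|a_o|\le A$ and $|a_i|\le c$. In the relative coordinates $h=y-x$ and $v=x'-y'$ of [1],

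$$h'=-v,\qquad v'=a_o-a_i .$$

The logic issues a command $u(t)\in[-A,A]$, which is flown $d$ seconds later. Thus $a_o(t+d)=u(t)$, and $a_o=0$ before time $d$. Until Section 6, an NMAC means $|h(T)|\le h_p$.

We use the classical reduction to predicted positions [6]. Write $\tau=T-t$ for the time to go and $s_+=\max(s,0)$. The altitudes predicted for time $T$ are

$$
\begin{aligned}
X(\tau)&=x(0)+Tx'(0)+\int_0^t(T-d-s)_+\,u(s)\,ds,\\
Y(\tau)&=y(0)+Ty'(0)+\int_0^t(T-s)\,a_i(s)\,ds\;=\;y(t)+\tau y'(t).
\end{aligned}
$$

Then $X(0)=x(T)$ and $Y(0)=y(T)$. The initial predicted miss is $z=Y(T)-X(T)=h(0)-v(0)T$, and a *collision course* means $z=0$. Put

$$
a(\tau)=\tfrac12A(\tau-d)_+^2,\qquad b(\tau)=\tfrac12c\tau^2,\qquad W(\tau)=h_p+b(\tau)-a(\tau).
$$

While the time to go falls from $\tau$ to $\tau'$, the predictions satisfy

$$
|X(\tau')-X(\tau)|\le a(\tau)-a(\tau'),\qquad |Y(\tau')-Y(\tau)|\le b(\tau)-b(\tau'). \tag{1}
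$$

Every displacement within these bounds is achieved by a constant $u$ or a constant $a_i$, respectively.

### 2.2 Strategies

A *deterministic strategy* maps each $a_i$ to a command function $u$, such that $u$ on $[0,t]$ depends only on $a_i$ on $[0,t]$, for every $t$. A *randomized strategy* is a randomly drawn deterministic strategy, with NMAC events assumed measurable. The intruder knows the distribution but not the draw.

Our lower bounds hold for all these strategies. The strategies we construct read only $Y$. They therefore use the intruder's altitude and climb rate but, like ACAS X, not its acceleration.

### 2.3 The Safe Region

**Lemma 1 (Escape).** *Suppose $|X(\tau)-Y(\tau)|>W(\tau)$. From then on, command $u=A$ if $X(\tau)\ge Y(\tau)$ and $u=-A$ otherwise. No NMAC occurs, whatever the intruder does.*

*Proof.* In the first case, $X(0)-Y(0)\ge X(\tau)-Y(\tau)+a(\tau)-b(\tau)>h_p$. The second is symmetric. ∎

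We call this maneuver *escaping*. The remaining states, with $|X-Y|\le W$, form the *tube*. If $c\ge A$, the tube contains every collision course, however large $T$ is.

## 3 Exact Risk for an Oblivious Intruder

### 3.1 Model

**Model 1.** Fixed-time game against an oblivious intruder.

| Step | Content |
|---|---|
| logic | The ownship announces a randomized strategy. |
| intruder | The intruder fixes $a_i:[0,T]\to[-c,c]$. |
| ownship | A deterministic strategy is drawn and issues $u$. |
| motion | $h'=-v,\ \ v'=a_o-a_i$ until time $T$. |
| ¬NMAC | $\lvert h(T)\rvert>h_p$. |

The risk of Model 1 is

$$R=\inf_{\text{randomized strategies}}\ \sup_{a_i}\ \Pr[\text{NMAC}].$$

For intuition, let $c=A$ and $d=0$, so that $W\equiv h_p$. Suppose that $a(T)$ slightly exceeds $\frac32h_p$. The ownship simulates three *candidate* flights and follows one of them at random. It first moves their predictions by slightly more than $h_p$ downward, by $0$, and by slightly more than $h_p$ upward. Wherever $Y$ is at that moment, one outer candidate is outside the tube and escapes. The other two are more than $h_p$ apart, and each can still move by $h_p/2$. They end more than $2h_p$ apart, so at most one candidate collides.

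With many candidates, the difficulty is that the intruder decides at which end a candidate escapes. The spacing must remain optimal after either outcome.

### 3.2 Formulation of the Thresholds

**Definition 1 (Thresholds).** Let $\ell_0=0$ and $\tau_1=0$, and write $\ell_n=h_p+b(\tau_n)$ for $n\ge1$. For $n\ge2$, let $\tau_n\ge0$ be determined by

$$
a(\tau_n)+h_p+b(\tau_n)=\ell_{\lfloor n/2\rfloor}+\ell_{\lceil n/2\rceil}. \tag{2}
$$

Set $\delta_n=\ell_n-\ell_{n-1}$ and

$$N=\min\{n\ge1:\ \ell_n\ge a(T)\}.$$

If there is no such $n$, set $N=\infty$ and $1/N=0$.

The left side of (2) increases continuously and strictly from $h_p$ to $\infty$, so $\tau_n$ is well defined. Equation (2) also holds for $n=1$.

**Lemma 2 (Properties of the thresholds).**

1. *$\delta_1\ge\delta_2\ge\cdots>0$. In particular, $\tau_n$ is strictly increasing.*
2. *For every $n\ge1$,*
$$\sum_{j=1}^n\delta_{\max(j,\,n+1-j)}=\ell_n-a(\tau_n)=W(\tau_n). \tag{3}$$
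3. *If $W(T)>0$, then $N<\infty$.*

*Proof.* (1) Define $\Phi$ on $[h_p,\infty)$ by $\Phi(h_p+a(\tau)+b(\tau))=h_p+b(\tau)$. Its slope at parameter $\tau>0$ is

$$\frac{c}{c+A(1-d/\tau)_+},$$

which lies in $(0,1]$ and is nonincreasing in $\tau$.

Let $\sigma_n=\ell_{\lfloor n/2\rfloor}+\ell_{\lceil n/2\rceil}$. Then $\ell_n=\Phi(\sigma_n)$ for $n\ge1$, and $\sigma_n-\sigma_{n-1}=\delta_{\lceil n/2\rceil}$ for $n\ge2$. Since $\delta_1=h_p$, induction gives

$$\delta_n=\mu_n\,\delta_{\lceil n/2\rceil}>0\qquad(n\ge2), \tag{4}$$

where $\mu_n$ is the mean slope of $\Phi$ on $[\sigma_{n-1},\sigma_n]$. These intervals are consecutive, so $1\ge \mu_2\ge \mu_3\ge\cdots$. Hence $\delta_2\le\delta_1$. For $n\ge2$, a second induction gives

$$\delta_{n+1}=\mu_{n+1}\delta_{\lceil(n+1)/2\rceil}\le \mu_n\delta_{\lceil n/2\rceil}=\delta_n.$$

(2) The terms with $j>\lfloor n/2\rfloor$ sum to $\ell_n-\ell_{\lfloor n/2\rfloor}$. The others sum to $\ell_n-\ell_{\lceil n/2\rceil}$. By equation (2), the total is $\ell_n-a(\tau_n)$, which equals $W(\tau_n)$.

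(3) The function $W'(\tau)/\tau=c-A(1-d/\tau)_+$ is nonincreasing. Thus $W$ takes its minimum over $[0,T]$ at an endpoint, and so it is positive throughout. Suppose $N=\infty$. Then $a(\tau_n)<\ell_n<a(T)$ for all $n$, so $\tau_n$ increases to a limit $\tau_\infty\le T$. Taking limits in equation (2) gives $W(\tau_\infty)=0$, a contradiction. ∎

### 3.3 The Ownship Strategy

The terms of the sum (3) supply the spacing of the candidates. They are symmetric, and they are smallest at the two ends.

**Lemma 3 (Candidates).** *If $n\ge1$ and $\ell_n<a(T)$, there are $n+1$ deterministic strategies such that each fixed $a_i$ causes an NMAC with at most one of them.*

*Proof.* We describe how the predictions of all $n+1$ candidates move. Their motion depends only on the values of $Y$ observed so far, so each candidate is a deterministic strategy.

*Spreading.* Suppose points $p_0\le\dots\le p_k$ have gaps $g_j=p_j-p_{j-1}$. Let $\tilde g_j\ge g_j$ be desired gaps with $\sum_j(\tilde g_j-g_j)=2\Delta$. The points

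$$\tilde p_i=p_i-\Delta+\sum_{j\le i}(\tilde g_j-g_j)$$

have these gaps and satisfy $|\tilde p_i-p_i|\le\Delta$. By (1), the candidates can make this change between $\tau$ and $\tau'$ if $\Delta=a(\tau)-a(\tau')$.

*Invariant.* Let $\eta=(a(T)-\ell_n)/n>0$ and

$$g^k_j=2\delta_{\max(j,\,k+1-j)}+2\eta\qquad(1\le j\le k\le n).$$

By (3),

$$\sum_{j=1}^kg^k_j=2\big(\ell_k-a(\tau_k)\big)+2k\eta\;>\;2W(\tau_k). \tag{5}$$

We maintain the following for $k=n,n-1,\dots,1$. At time to go $\tau_k$, exactly $k+1$ candidates are *active*, and their gaps are $g^k_1,\dots,g^k_k$. All other candidates are escaping.

*Start.* All candidates begin at $X(T)$, with zero gaps. For $k=n$, the sum (5) equals $2(a(T)-a(\tau_n))$. It is positive, so $\tau_n<T$. Spreading establishes the invariant at $\tau_n$.

*Step.* At $\tau_k$, inequality (5) implies that the highest active candidate is above $Y(\tau_k)+W(\tau_k)$, or that the lowest is below $Y(\tau_k)-W(\tau_k)$. The highest escapes if the first alternative holds, and the lowest escapes otherwise. By Lemma 1, that candidate has no NMAC.

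Let $k\ge2$. The gap sequences are symmetric, so we may assume that the highest candidate left. The remaining gaps are $g^k_1,\dots,g^k_{k-1}$. Since $\delta$ is nonincreasing and $\max(j,k+1-j)\ge\max(j,k-j)$, we have $g^k_j\le g^{k-1}_j$.

The removed gap was $2\delta_k+2\eta$. By (5), the remaining gaps therefore sum to

$$2\big(\ell_{k-1}-a(\tau_k)\big)+2(k-1)\eta .$$

The gaps $g^{k-1}_j$ sum to exactly $2(a(\tau_k)-a(\tau_{k-1}))$ more. Spreading establishes the invariant at $\tau_{k-1}$.

After the step at $\tau_1=0$, all candidates but one have been shown to avoid an NMAC. ∎

### 3.4 The Intruder Strategy

We first let the intruder observe $X$, and we count how many trajectories it needs. A *plan* is a finite binary tree. At each node, the intruder flies a prescribed constant acceleration until a prescribed time to go. At an inner node, it then selects a child by comparing $X$ with a prescribed threshold. At a leaf, the prescribed time to go is $0$.

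Each leaf thus determines one fixed function $a_i$. Against a deterministic strategy, a plan produces a unique play, because $X$ at each comparison is determined by what the intruder has already flown.

**Lemma 4 (Plans).** *Let $n\ge1$ and $\tau_n\le\tau\le T$. Let $I\subseteq[Y(\tau)-W(\tau),\,Y(\tau)+W(\tau)]$ be a nonempty closed interval of length at most $2(\ell_n-a(\tau))$. There is a plan with $n$ leaves, starting at $\tau$, that causes an NMAC whenever $X(\tau)\in I$, whatever the ownship commands. Its accelerations depend only on $n$, $\tau$ and $I-Y(\tau)$.*

*Proof.* We use induction on $n$. Put $L=\ell_n-a(\tau)\ge0$. Then

$$W(\tau)-L=b(\tau)-b(\tau_n)\ge0 .$$

Enlarge $I$ to an interval $[m-L,m+L]$ that is still inside the tube. Its center satisfies $|m-Y(\tau)|\le b(\tau)-b(\tau_n)$. By (1), the intruder can steer to $Y(\tau_n)=m$. Meanwhile,

$$|X(\tau_n)-m|\le L+a(\tau)-a(\tau_n)=W(\tau_n).$$

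If $n=1$, this says $|X(0)-Y(0)|\le h_p$, which is an NMAC.

If $n\ge2$, put $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. By (2),

$$W(\tau_n)=\big(\ell_{n_1}-a(\tau_n)\big)+\big(\ell_{n_2}-a(\tau_n)\big).$$

The two summands equal $\ell_n-\ell_{n_2}$ and $\ell_n-\ell_{n_1}$, so both are positive. The tube at $\tau_n$ is therefore the union of two adjacent intervals, of lengths $2(\ell_{n_1}-a(\tau_n))$ and $2(\ell_{n_2}-a(\tau_n))$. The intruder tests which of them contains $X(\tau_n)$. Since $\tau_n\ge\tau_{n_1},\tau_{n_2}$, the induction hypothesis provides continuations with $n_1$ and $n_2$ leaves. All choices can be made relative to $Y(\tau)$. ∎

### 3.5 The Value of the Game

**Theorem 1 (Oblivious intruder: exact risk).** *In Model 1, for all $h_p,A,c,T>0$, all $d\ge0$ and every initial state,*

$$
R=\begin{cases}0&\text{if }|z|>W(T),\\[2pt] 1/N&\text{if }|z|\le W(T).\end{cases}
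$$

*In the second case, if $N<\infty$, both players have optimal strategies. The ownship draws uniformly from $N$ deterministic strategies, and the intruder draws uniformly from $N$ trajectories. Every deterministic strategy collides with at least one of these trajectories.*

*Proof.* The first case is Lemma 1. Assume $|z|\le W(T)$.

For $1\le n<N$, a uniform draw among the candidates of Lemma 3 gives NMAC probability at most $1/(n+1)$ against every $a_i$. Hence $R\le1/N$. For $N=1$ this bound is trivial, and for $N=\infty$ it completes the proof.

Let $N<\infty$. We check that $\tau_N\le T$. This is clear for $N=1$. For $N\ge2$, equation (3) gives $\ell_N-a(\tau_N)\ge\delta_N$, so $a(\tau_N)\le\ell_{N-1}<a(T)$.

Since also $\ell_N\ge a(T)$, Lemma 4 applies with $n=N$, $\tau=T$ and $I=\{X(T)\}$. Against any deterministic strategy, the resulting plan reaches some leaf and causes an NMAC. Flying that leaf as a fixed trajectory draws the same commands from the strategy, so it also causes an NMAC.

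A uniformly random leaf therefore has NMAC probability at least $1/N$ against every deterministic strategy, and hence against every randomized one. For each randomized strategy, some single leaf does at least as well as this average. Thus $R\ge1/N$. ∎

The same strategy protects against a reacting intruder whose repertoire of maneuvers is limited.

**Corollary 1 (Finitely many responses).** *Let $|z|\le W(T)$ and $N<\infty$, and fix any $M$ intruder trajectories. Suppose the intruder selects one of them by any rule, even with knowledge of the ownship's draw. The strategy of Theorem 1 has NMAC probability at most $M/N$.*

*Proof.* Each of the $M$ trajectories collides with at most one of the $N$ candidates. ∎

**Corollary 2 (Vertical and lateral maneuvers).** *Give both aircraft a lateral coordinate with dynamics as in Section 2.1 and its own, separate acceleration bounds. Let an NMAC mean that, at time $T$, the lateral separation is at most $r_p$ and the vertical separation is at most $h_p$. The risk against an oblivious intruder is the product of the two one-axis risks.*

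*Proof.* Independent draws for the two axes give the upper bound. This settles the case in which a factor is zero. Otherwise, let the factors be $1/N_1$ and $1/N_2$, and run both plans simultaneously. They cause an NMAC against every deterministic strategy, including one that couples the axes, and they use at most $N_1N_2$ trajectories. Averaging as in Theorem 1 gives the lower bound. ∎

## 4 Risk as a Function of the Warning Time

We now solve the recurrence. Asymptotic statements refer to $T\to\infty$ with $h_p,A,c,d$ fixed.

**Theorem 2 (Oblivious intruder: rates).** *In Model 1, suppose $|z|\le W(T)$.*

1. *If $d=0$, then $\ell_n=h_p\sum_{k=1}^n q^{\lceil\log_2k\rceil}$, where $q=c/(A+c)$.*
2. *If $d=0$, $c=A$ and $AT^2\ge2h_p$, then*
$$2^{\,1-AT^2/h_p}<R\le2^{\,2-AT^2/h_p}.$$
*The upper bound is an equality when $AT^2/h_p$ is an integer.*
3. *If $d>0$ and $c=A$, then $\log_2(1/R)=2T/d+O(\log T)$.*
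4. *If $c>A$, then $R=\Theta(T^{-2\gamma})$, where $\gamma=1/\log_2\frac{2c}{A+c}>1$. If in addition $d=0$ and $AT^2>2h_p$, then $R$ is within a factor $2$ of $K^{-\gamma}$, where*
$$K=\frac Ac+\frac{(c-A)AT^2}{2c\,h_p}.$$

*Proof.* (1) For $d=0$, the function $\Phi$ has constant slope $q$. Equation (4) then gives $\delta_k=h_pq^{\lceil\log_2k\rceil}$.

(2) Here $q=\frac12$. Write $n=2^m(1+\xi)$ with an integer $m\ge0$ and $0\le\xi<1$. Part 1 gives $\ell_n=h_p\big(1+\frac{m+\xi}2\big)$. With $E=AT^2/h_p-2$, the condition $\ell_n\ge a(T)$ becomes $m+\xi\ge E$. Since $\log_2(1+\xi)\ge\xi$, it implies $n\ge2^E$. It is met by $n=2^{\lceil E\rceil}$. Hence $2^E\le N\le2^{\lceil E\rceil}$.

For the remaining parts, put $\theta_m=\tau_{2^m}$ and $\lambda=2c/(A+c)\ge1$. Equation (2) reads

$$A(\theta_{m+1}-d)_+^2+c\,\theta_{m+1}^2=2h_p+2c\,\theta_m^2 . \tag{6}$$

Consequently,

$$(\theta_{m+1}-d)_+^2\ \le\ \lambda\theta_m^2+\frac{2h_p}{A+c}\ \le\ \theta_{m+1}^2, \tag{7}$$

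and $\theta_m\to\infty$. The number $\lceil\log_2N\rceil$ is the least $m$ with $h_p+b(\theta_m)\ge a(T)$. For large $T$, this condition has the form $\theta_m\ge\sqrt{A/c}\;T+O(1)$.

(3) For $c=A$ and large $m$, equation (6) gives

$$\theta_{m+1}=\frac d2+\sqrt{\theta_m^2+\frac{h_p}A-\frac{d^2}4}=\theta_m+\frac d2+O(1/\theta_m).$$

It follows first that $\theta_m\sim md/2$, and then, by summing the errors, that $\theta_m=md/2+O(\log m)$. Thus $\log_2N=2T/d+O(\log T)$.

(4) Now $1<\lambda<2$. By (7), $\sqrt\lambda\,\theta_m\le\theta_{m+1}\le\sqrt\lambda\,\theta_m+O(1)$. Since $\theta_1>0$, we get $\theta_m=\Theta(\lambda^{m/2})$, and so $N=\Theta(T^{2\gamma})$.

If $d=0$, both relations in (7) are equalities, and they give $\ell_{2^m}=h_p(c\lambda^m-A)/(c-A)$. So $N\le2^m$ exactly when $K\le\lambda^m$, that is, when $K^\gamma\le2^m$. As $K>1$, the numbers $N$ and $K^\gamma$ lie in the same interval $(2^{m-1},2^m]$. ∎

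For $c<A$ and $d=0$, the thresholds converge to $h_pA/(A-c)$. The risk on a collision course thus reaches zero exactly when $(A-c)T^2/2\ge h_p$. This recovers the role of the acceleration surplus $A-c$ in [1].

## 5 Risk for a Hostile Intruder

### 5.1 Model

**Model 2** is Model 1 with a stronger intruder. A *hostile intruder with reaction time* $d_i>0$ is a map from $a_o$ to $a_i$ such that, for every $t\ge0$, $a_i$ on $[0,t+d_i]$ depends only on $a_o$ on $[0,t]$. Together with a deterministic ownship strategy, it determines a unique play in steps of length $d_i$.

Let $R_H$ be the minimax NMAC probability against these intruders. They include the oblivious ones, so $R_H\ge R$.

### 5.2 Renewing the Random Draw

A hostile intruder may infer the ownship's draw from its flight. However, commands issued after time $t$ cannot influence $a_i$ before time $t+d+d_i$. Over a block of that length, the intruder is oblivious to a fresh draw.

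**Theorem 3 (Hostile intruder: threshold at equal maneuverability).** *Consider Model 2 with fixed $d_i>0$.*

1. *If $c=A$ and $d=0$, then from every initial state*
$$R_H\le2^{\,2\lceil T/d_i\rceil-AT^2/h_p}.$$
*For $|z|\le h_p$, it follows that $R_H=2^{-AT^2/h_p+O(T)}$.*
2. *If $c=A$ and $T\ge T_0:=h_p/(Ad_i)$, then from every initial state*
$$R_H\le2^{-\lfloor(T-T_0)/(d+d_i)\rfloor}.$$
*For $d>0$ and $|z|\le W(T)$, it follows that $R_H=2^{-\Theta(T)}$.*
3. *If $c>A$ and $z=0$, then $R_H$ is at least a positive constant independent of $T$.*

*In particular, on a collision course, $R_H\to0$ as $T\to\infty$ if and only if $c\le A$.*

*Proof.* (1) Divide $[0,T]$ into $\lceil T/d_i\rceil$ blocks of length at most $d_i$. Consider a block from time to go $\tau$ to $\tau'$, and let $S=a(\tau)-a(\tau')$.

Here $a=b$ and $W\equiv h_p$. Relabel each time to go $s\in[\tau',\tau]$ as $\sqrt{s^2-\tau'^2}$. The displacement bounds (1) on the block then become those of a complete game whose horizon $\tilde T$ satisfies $A\tilde T^2=2S$. Lemma 3 uses the dynamics only through these bounds. By Theorem 2(2), there are thus at least $2^{2S/h_p-2}$ candidates for the block, of which at most one ends it inside the tube for any fixed $a_i$. If $S\le h_p$, a single arbitrary candidate suffices.

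At the start of each block, the ownship escapes if it is outside the tube. Otherwise it draws a fresh candidate. Given the earlier draws, $a_i$ is fixed throughout the block. The conditional probability of ending the block inside the tube is therefore at most $2^{2-2S/h_p}$.

An NMAC requires this event in every block, and the quantities $S$ sum to $AT^2/2$. Multiplying gives the upper bound. The matching lower bound follows from $R_H\ge R$ and Theorem 2(2).

(2) Use consecutive blocks of length $d+d_i$ for as long as they end at a time to go $\tau'\ge T_0$. In each block, the ownship tosses a fair coin and commands either $A$ or $-A$ throughout. It escapes as soon as a block ends outside the tube. For $\tau=\tau'+d+d_i$,

$$a(\tau)=\tfrac12A(\tau'+d_i)^2>b(\tau')+A\tau'd_i\ge b(\tau')+h_p .$$

Hence $a(\tau)-a(\tau')>W(\tau')$, and the two possible values of $X(\tau')$ are more than $2W(\tau')$ apart. The value $Y(\tau')$ does not depend on the coin. Each block therefore ends outside the tube with conditional probability at least $\frac12$. This gives the upper bound. The lower bound follows from Theorem 2(3).

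(3) By (7), $\tau_n\to\infty$. Choose $n$ with

$$\sqrt A\,(\tau_n+d_i)\le\sqrt c\;\tau_n .$$

We show that $R_H\ge1/n$ for every $T$. If $T<\tau_n$, then $a(T)\le a(\tau_n)<\ell_n$. So $N\le n$, and Theorem 1 applies because $W(T)>0=z$.

Let $T\ge\tau_n$. While $\tau\ge\tau_n$, the intruder flies

$$a_i(t)=\frac{\tau+d_i}{\tau}\,a_o(t-d_i),$$

with $a_o=0$ at negative times. This is admissible, since $|a_i|\le\sqrt{Ac}\le c$. Substituting into the definition of $Y$ and using $z=0$ gives $Y(\tau)=X(\min(T,\tau+d+d_i))$. By (1) and the choice of $n$,

$$|X(\tau_n)-Y(\tau_n)|\le a(\tau_n+d+d_i)-a(\tau_n)\le b(\tau_n)-a(\tau_n)\le W(\tau_n).$$

The whole tube at $\tau_n$ has length $2(\ell_n-a(\tau_n))$. Lemma 4 thus provides $n$ fixed continuations, one of which collides with any given deterministic strategy. Choosing one uniformly gives $R_H\ge1/n$.

Finally, if $c<A$, then $W(T)<0$ for large $T$, and Lemma 1 gives $R_H=0$. ∎

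Part 2 does not require the ownship to react faster than the intruder. It holds for every $d$ and every $d_i>0$.

## 6 Infinite-Time Risk for a Horizontally-Maneuvering Intruder

### 6.1 Model

**Model 3** uses the NMAC condition of [1] and runs forever. The vertical dynamics are unchanged. The intruder also controls the horizontal distance $r(t)\ge0$, which the ownship may observe. It may choose any continuous $r$ with

$$r(t)\ge r(0)-v_{\max}t,$$

where $r(0)>r_p$ and $v_{\max}>0$. In particular, it may slow down, turn back, or remain nearby indefinitely.

An NMAC occurs if $r(t)\le r_p$ and $|h(t)|\le h_p$ at any time $t\ge0$. Let $T=(r(0)-r_p)/v_{\max}$ be the earliest time at which horizontal separation can be lost.

### 6.2 Reduction to the Fixed-Time Game

Separation at time $T$ no longer suffices, because the aircraft could converge vertically afterwards. We show that this cannot happen if they start at nearly the same altitude and the ownship escapes at its first opportunity.

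**Theorem 4 (Horizontally-maneuvering intruder: exact infinite-time risk).** *In Model 3, assume $d=0$, $c\le A$ and $|h(0)|\le h_p$. The minimax NMAC probability against oblivious intruders equals the value $R$ of Theorem 1. If $c=A$, the upper bound of Theorem 3(1) also holds against hostile intruders with reaction time $d_i>0$.*

*Proof.* The intruder can close at rate $v_{\max}$, so that $r(T)=r_p$. Every fixed-time NMAC is then an NMAC of Model 3. This gives the lower bound.

For the upper bounds, fix $\hat h>h_p$ and put $\hat W=\hat h+b-a\le\hat h$. Take any strategy for the fixed-time game with $\hat h$ in place of $h_p$. Follow it until the first time $\bar t=T-\bar\tau$ at which $|X-Y|\ge\hat W$. From then on, command $A$ forever if $X\ge Y$ at that time, and $-A$ forever otherwise.

If there is no such time in $[0,T]$, the play is that of the original strategy and ends with $|h(T)|<\hat h$. It is then an NMAC of the fixed-time game. We show that in every other case Model 3 has no NMAC.

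Let $g=x-y$. Since $d=0$, we have $X-Y=g+\tau g'$, and therefore

$$\frac{d}{dt}\,\frac g\tau=\frac{X-Y}{\tau^2}.$$

Before $\bar t$, we have $|X-Y|\le\hat h$. Integration gives

$$|g(t)|\le\tau\left(\frac{|g(0)|}T+\hat h\Big(\frac1\tau-\frac1T\Big)\right)\le\hat h .$$

By continuity, $|g|\le\hat h$ on all of $[0,\bar t]$.

By symmetry, assume $X(\bar\tau)\ge Y(\bar\tau)$. For $s\ge0$,

$$g(\bar t+s)\ \ge\ P(s):=g(\bar t)+g'(\bar t)\,s+\tfrac12(A-c)s^2 .$$

The function $P$ is convex, and $P(0)\le\hat h\le P(\bar\tau)$. If $\bar\tau>0$, convexity gives $P(s)\ge\hat h$ for all $s\ge\bar\tau$. If $\bar\tau=0$, then $g$ attains its maximum over $[0,T]$ at $T$. So $g'(T)\ge0$, and the same conclusion holds. Thus $|h|\ge\hat h>h_p$ from time $T$ on, while $r>r_p$ before time $T$.

It remains to choose $\hat h$. If $|z|>W(T)$, choose it so that $|z|>\hat W(T)$, which gives risk $0$. Otherwise, let $1\le n<N$. By Theorem 2(1), $\ell_n$ is proportional to $h_p$. The strict inequality $\ell_n<a(T)$ therefore survives a small increase from $h_p$ to $\hat h$, and Lemma 3 gives risk at most $1/(n+1)$. Hence the risk is at most $1/N$.

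For hostile intruders, apply the reduction to the strategy of Theorem 3(1) and let $\hat h\downarrow h_p$. ∎

Without the assumptions on $c$ and $h(0)$, we obtain an upper bound for encounters of bounded duration.

**Corollary 3 (Bounded conflict window).** *In Model 3 with an oblivious intruder and $d=0$, suppose that $r\le r_p$ is possible only during $[T,T+D]$. For fixed $D$ and $v(0)$, and any $h(0)$, the risk is $2^{-\Omega(T)}$ if $c=A$ and $O(T^{-\gamma})$ if $c>A$.*

*Proof.* Up to time $T+D$, we have $|v|\le V:=|v(0)|+(A+c)(T+D)$. It therefore suffices to achieve $|h(T)|>h_p+VD$. Apply Theorem 1 and the explicit bounds of Theorem 2(2) and 2(4), with $h_p+VD=O(T)$ in place of $h_p$. ∎

## 7 Discussion

Table 2 evaluates Theorem 1 using Theorem 2(1) and equation (6). Each entry is both an achievable guarantee and a limit on all logics in Model 1.

**Table 2.** Risk $1/N$ on a collision course, for $A=8$ ft/s² (about $g/4$), $h_p=100$ ft and $T=25$ s.

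| $c/A$ | Delay $d$ | $N$ |
|---|---|---|
| $1$ | $0$ s | $2^{48}$ |
| $1$ | $1$ s | between $2^{20}$ and $2^{21}$ |
| $1$ | $5$ s | between $2^{6}$ and $2^{7}$ |
| $1.5$ | $0$ s | $4289$ |
| $2$ | $0$ s | $488$ |

Response delay is costly. In this example, a five-second delay against an equal aircraft is worse than no delay against an aircraft with twice the acceleration. With that delay, any claimed risk below $2^{-7}$ must rest on assumptions beyond those of Model 1.

Periodic execution costs at most one period of additional delay. Suppose the logic runs every $\varepsilon$ seconds and holds its command in between. It can simulate Lemma 3 for delay $d+\varepsilon$, one period behind real time. At each sample, it processes the checks $\tau_k$ of the period just ended, using the current value of $Y$. That value is within $b(\tau_k)$ of $Y(0)$, which is all that the escape argument needs. It then issues the constant command with the same effect on $X$ as the simulated commands of that period. In the example, a 1 Hz logic with no other delay has risk below $2^{-20}$ against an equal aircraft.

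The models leave out several features of real operations:

- Sensing is exact, and climb rates are unbounded.
- Commands are real accelerations and may change often. This suits an automated aircraft better than a pilot following a short list of advisories.
- The construction in Lemma 3 has $N-1$ stages. We make no claim about an efficient implementation.

The results thus describe what is possible under the ACAS X dynamics, and they do not assess the deployed lookup table. Unlike the proofs in [1], ours have not been machine-checked.

## 8 Related Work

Jeannin et al. [2] verify safe regions for ACAS X, and Cleaveland, Mitsch and Platzer [1] extend them to maneuvering intruders. Our dynamics and motivating question come from [1]. Kabra et al. [7] synthesize control envelopes for general hybrid games. These works concern states from which the controller wins with certainty. Theorem 1 assigns an exact value to the remaining states of the fixed-time game. Kochenderfer and coauthors [4, 5] optimize and estimate risk under specified distributions, whereas we take the worst case over all trajectories within the acceleration bound.

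The reduction to predicted positions, and Lemma 1, are standard in linear pursuit games; see Gutman and Leitmann [6]. Randomized evasion of an opponent with delayed information goes back to the aiming and evasion games of Isaacs [8], Dubins [9] and Karlin [10]. Mixed strategies based on covering reachable sets appear in Petrosjan [11], and Forte and Shinar [12] use mixed strategies in guidance. In the classical aiming games, the evader does not observe a shot in flight. Here the ownship observes the intruder throughout, and the repeated use of these observations produces recurrence (2). Cardaliaguet and Souquière [13] prove the existence of a value for a class of differential games with a blind player and characterize it by a Hamilton–Jacobi equation on probability measures. The distinction between oblivious and adaptive opponents is taken from online algorithms [14].

Our two constructions form a packing and a covering of equal size. Kolmogorov and Tikhomirov [15] obtain an equality of this kind for Lipschitz functions, and their branching paths were the starting point for our ownship strategy. Their packing consists of fixed paths, while Lemma 3 packs feedback strategies.

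Counting the control functions needed to keep a state in a set is the idea behind the invariance entropy of Colonius and Kawan [16]. Tomar, Rungger and Zamani [17] develop a feedback version for systems with disturbances and prove volume lower bounds. One of their scalar examples splits the invariant interval in two at each step, as Lemma 4 does. We are not aware of an earlier exact solution of Model 1, or of the spacing (3) that makes the two bounds meet at every horizon.

## 9 Conclusion and Future Work

We determined the minimax NMAC probability of the fixed-time vertical collision avoidance game against oblivious intruders, for all acceleration bounds, response delays and initial states. In this game, enough warning makes the risk arbitrarily small without any maneuverability advantage. Against a hostile intruder with a positive reaction time, equal maneuverability is sufficient for this and, on a collision course, necessary. The exact value also holds for infinite-time safety with horizontal intruder maneuvers when $d=0$, $c\le A$ and $|h(0)|\le h_p$.

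The exact infinite-time risk outside these assumptions remains open. So do the exact risks under climb rate limits, sensor noise, and a bounded number of advisory changes.
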